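# The Matrix-Vector Complexity of Higher Order Directional Derivatives of Symmetric Matrix-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formula of Zhang, Zhang and Xiao for the second-order directional derivative of a symmetric matrix-valued function uses three nested spectral decompositions. We show that the cost of this nesting cannot be avoided when the matrices are accessed through products with vectors, and that it grows doubly exponentially with the order. We consider polynomial arcs whose coefficients have norm at most one, and whose eigenvalues of vanishing order less than $k$ have leading coefficients of modulus at least $\delta$. First, we give a formula for the derivative of order $k$. Second, we treat scalar functions that are $C^k$ on each side of a kink at the origin. For small $\delta,\varepsilon$ and high dimension, every randomized algorithm needs at least a constant times $(256\delta)^{1-2^k}\varepsilon^{-1}$ products to apply the $k$-th Taylor coefficient to a unit vector with error $\varepsilon$, even along straight lines. Finally, for the projection onto the SDP cone and each fixed $k\ge2$, we give a deterministic algorithm using $O(\delta^{1-2^k}\varepsilon^{-1})$ products. In this regime the second derivative of the projection has complexity $\Theta(\delta^{-3}\varepsilon^{-1})$ and the third $\Theta(\delta^{-7}\varepsilon^{-1})$.

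**Key words.** the SDP cone; symmetric matrix-valued function; higher order directional derivative; matrix-vector complexity; lower bound.

## 1 Introduction

A function $f:\mathbb R\to\mathbb R$ defines a matrix-valued function $F$ by acting on the eigenvalues of a symmetric matrix. The choice $f(x)=\max\{x,0\}$ gives the projection $\Pi$ onto the SDP cone, whose directional derivative was computed by Sun and Sun [15].

Torki [16] found the second-order directional derivatives of all eigenvalues, and Zhang, Zhang and Xiao [18] found the parabolic second-order directional derivative $F''(X;H,W)$. Kang and Yang [7] recently simplified this formula for $\Pi$ and used it to study ADMM.

At a kink of $f$ at the origin, the formula of [18] has three stages. It diagonalizes $X$, then the compression of $H$ to $\ker X$, and then the compression of $W-2HX^\dagger H$ to the kernel of the second matrix. For smooth $f$ no nesting is needed, since derivatives can be read off from a function of one block triangular matrix [12]. It is natural to ask whether the nonsmooth derivative can also be evaluated at a cost comparable to that of $F$.

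For large matrices the usual measure of cost is the number of matrix-vector products. Lower bounds for one matrix go back to Nemirovski [10]. For randomized algorithms, see Chewi et al. [4], Dereziński, Epperly and Meyer [5], and Chen et al. [3]. In particular, [5] shows that an indefinite linear system with condition number $\kappa$ needs $\Omega(\kappa\log(1/\varepsilon))$ products. For several operators, the closest results come from decentralized and affinely constrained optimization [13, 14, 17]. There the square roots of two or three independently prescribed condition numbers multiply, for algorithms obeying a span restriction.

We know of no earlier lower bound of this kind for higher order directional derivatives of a nonsmooth matrix function. Here a further effect appears: differentiation itself produces the condition numbers, and from the second stage on each is the square of the preceding one. Put

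$$\Gamma=\delta^{1-2^k}\varepsilon^{-1}.$$

For the $\delta$-separated arcs defined below, we prove that the $k$-th derivative of $\Pi$ has complexity $\Gamma$, up to factors depending only on $k$. This holds for $k\ge2$, $\delta\le2^{-9}$, $\varepsilon\le10^{-5}$ and dimension $n\ge\Gamma^3$. By comparison, $O(\delta^{-1}\log(1/\varepsilon))$ products suffice for $\Pi$ itself. Thus the formula of [18] extends to every order, but no reformulation can make it cheap in this model.

Section 2 derives the formula of order $k$. Section 3 proves the lower bound for general $f$ with a kink. Section 4 treats the projection onto the SDP cone and proves the matching upper bound.

We close the section with notation. Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the pseudoinverse, $\mathrm i$ for the imaginary unit, and $[t^i]$ for a Taylor coefficient at $t=0$. Consider an arc

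$$Y(t)=Y_0+tY_1+\cdots+t^kY_k,\qquad Y_i\in\mathcal S^n .$$

By Rellich's theorem [8, Chapter II, §6], near $t=0$ we have

$$Y(t)=\sum_{l=1}^n\nu_l(t)p_l(t)p_l(t)^T \tag{1.1}$$

with analytic eigenvalues $\nu_l$ and analytic orthonormal eigenvectors $p_l$.

The arc is **$\delta$-separated** if $\|Y_i\|\le1$ for all $i$, and if every eigenvalue of the form $\nu_l(t)=ct^j+O(t^{j+1})$ with $c\ne0$ and $0\le j<k$ has $|c|\ge\delta$. A *line* is an arc $X+tH$.

We define $F_k$ by

$$F(Y(t))=F_0+tF_1+\cdots+t^kF_k+o(t^k),\qquad t\downarrow0,$$

so that $k!F_k$ is the directional derivative of order $k$. In particular, $F_2=\frac12F''(X;H,W)$ when $Y(t)=X+tH+\frac12t^2W$.

An algorithm knows $f,n,k,\delta,\varepsilon$ and a unit vector $b$, and must approximate $F_kb$. In one **query** it chooses $v\in\mathbb R^n$ and receives $Y_0v,\dots,Y_kv$. Queries may be adaptive and random. Arithmetic is exact, and all other computation is free.

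## 2 Higher order directional derivatives

For any analytic symmetric family $Y$, let $\operatorname{ord}\nu_l\in\{0,1,\dots,\infty\}$ be the vanishing order of $\nu_l$ at $0$. Define

$$T_j(t)=t^{-j}\sum_{\operatorname{ord}\nu_l\ge j}\nu_l(t)p_l(t)p_l(t)^T=\sum_{i\ge0}t^iT_{j,i},\qquad Z_j=Z_j[Y]=T_j(0).$$

The nonzero eigenvalues of $Z_j$ are the leading coefficients of the eigenvalues of order $j$. The matrices $Z_j$ can be computed by Schur complements.

**Lemma 2.1** *Let $A(t)$ be an analytic symmetric family and $K=\ker A(0)$. Write the Schur complement of $A(t)$ on $K$ as $tB(t)$. Then $Z_{j+1}[A]$ is $Z_j[B]$, extended by zero on $K^\perp$, for every $j\ge0$.*

**Proof.** By (1.1), the limit

$$\mathcal L_j[A]=\lim_{t\downarrow0}\,(t^{-j}A(t)-\mathrm iI)^{-1}$$

exists. It equals $(Z_j[A]-\mathrm iI)^{-1}$ on the span of the $p_l(0)$ with $\operatorname{ord}\nu_l\ge j$, and zero on the orthogonal complement. Hence it determines $Z_j[A]$.

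Block elimination gives $A=\Xi^T(A_\perp\oplus tB)\Xi$, where $\Xi(0)=I$ and $A_\perp(0)$ is invertible. Therefore

$$t^{-j-1}A-\mathrm iI=\Xi^T\big[(t^{-j-1}A_\perp\oplus t^{-j}B)-\mathrm iI+O(t)\big]\Xi .$$

Since $\|(M-\mathrm iI)^{-1}\|\le1$ for every real symmetric $M$, the term $O(t)$ does not affect the limit of the inverse. Thus $\mathcal L_{j+1}[A]=0\oplus\mathcal L_j[B]$. □

Now let $Y$ be $\delta$-separated. Let $\chi$ be the indicator of $\{|x|>\delta/2\}$, and put

$$h(x)=(1-\chi(x))x,\qquad g(x)=\chi(x)|x|.$$

For $j<k$, both functions are analytic near the spectrum of $Z_j$, and for small $t\neq0$,

$$T_{j+1}(t)=t^{-1}h(T_j(t)). \tag{2.1}$$

Let $\varphi$ be holomorphic near the spectrum of $Z_j$, and put $R(\zeta)=(\zeta I-Z_j)^{-1}$. The Neumann series gives, for $i\ge1$,

$$[t^i]\varphi(T_j(t))=\sum_{\substack{p\ge1,\ i_1,\dots,i_p\ge1\\ i_1+\cdots+i_p=i}}\frac1{2\pi\mathrm i}\oint\varphi(\zeta)\,R\,T_{j,i_1}R\cdots T_{j,i_p}R\,d\zeta . \tag{2.2}$$

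Let $S_0$ be the orthogonal projector onto $\ker Z_j$, and let $S_a=-(Z_j^\dagger)^a$ for $a\ge1$. Then $R(\zeta)=\sum_{a\ge0}\zeta^{a-1}S_a$ for $0<|\zeta|<\delta$. Taking $\varphi=h$ and computing the residue yields

$$T_{j+1,i-1}=\sum_{\substack{p\ge1,\ i_1,\dots,i_p\ge1\\ i_1+\cdots+i_p=i}}\ \sum_{\substack{a_0,\dots,a_p\ge0\\a_0+\cdots+a_p=p-1}}S_{a_0}T_{j,i_1}S_{a_1}\cdots T_{j,i_p}S_{a_p}. \tag{2.3}$$

**Proposition 2.1** *Let $Y$ be $\delta$-separated. Let $f$ be continuous, and $C^k$ on each of $(-\infty,0]$ and $[0,\infty)$. Put $f_1(x)=f'(0;x)$. Then $F_k$ exists, and $F_k-f_1(Z_k)$ is a finite sum of matrices $[t^i]\varphi(T_j(t))$, where $j<k$, $i\le k-j$, and $\varphi$ is holomorphic near the spectrum of $Z_j$. For $f(x)=|x|$,*

$$F_k=|Z_k|+\sum_{j=0}^{k-1}[t^{k-j}]\,g(T_j(t)). \tag{2.4}$$

**Proof.** We may assume $f(0)=0$. Put $f_q(x)=f^{(q)}(0\pm)x^q/q!$ for $\pm x\ge0$. Group the terms of $\sum_lf(\nu_l)p_lp_l^T$ by the order of $\nu_l$, and let $t\downarrow0$.

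The terms of order at least $k$ contribute $t^kf_1(Z_k)+o(t^k)$. Those of order $j$, where $1\le j<k$, contribute

$$\sum_{q=1}^kt^{jq}(\chi f_q)(T_j(t))+o(t^k).$$

Those of order zero contribute $\varphi(Y(t))+o(t^k)$. Here $\varphi$ vanishes near $0$ and equals the Taylor polynomial of $f$ of degree $k$ near each nonzero eigenvalue of $Y_0$. Collecting the coefficients of $t^k$ gives both assertions. □

**Remark 2.1** Identities (2.1)–(2.3) are Kato's reduction process [8, Chapter II, §2]. Let $Y(t)=X+tH+\frac12t^2W$, and let $P$ and $Q$ project onto $\ker X$ and $\ker X\cap\ker PHP$. Then

$$Z_0=X,\qquad Z_1=PHP,\qquad Z_2=\tfrac12Q(W-2HX^\dagger H)Q.$$

These are the three matrices diagonalized in [18].

## 3 A lower bound for symmetric matrix-valued functions

We construct a line in $k$ steps. Each step raises the order of the derivative by one and lengthens the distance over which information must travel.

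**Lemma 3.1** *For $L\ge2$ there is a bidiagonal matrix $D_L\in\mathbb R^{(L-1)\times L}$ whose $L-1$ singular values lie in $[1/(2L),2]$, and whose kernel is spanned by a unit vector $u$ with $u_1u_L\ge1/3$.*

**Proof.** Let $\omega=(\sqrt L,1,\dots,1,\sqrt L)$, and define

$$(D_Lx)_i=x_{i+1}/\omega_{i+1}-x_i/\omega_i.$$

Then $\|D_L\|\le2$, $u=\omega/\|\omega\|$, and $u_1u_L=L/(3L-2)$. If $x\perp\omega$, then $\phi_i=x_i/\omega_i$ has mean zero for the weights $\omega_i^2$. Hence

$$\|x\|^2\le\sum_i\omega_i^2(\phi_i-\phi_1)^2\le3L^2\|D_Lx\|^2 .\qquad\square$$

Suppose the coordinates of $\mathbb R^m$ are divided into *layers* $1,\dots,\ell$. Call a line $B(t)=B_0+tB_1$ *local* if $B_0$ and $B_1$ have norm at most one and are block tridiagonal with respect to the layers.

**Lemma 3.2** *Let $B$ be a local line on $\mathbb R^m$, and let $L\ge2$. There is a local line $A$ on $\mathbb R^{(4L-1)m}$ in which each old layer is replaced by $L$ consecutive new layers. There is also an isometry $E$, mapping each old layer into the span of its replacements, such that:*

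(i) *$A(0)$ is block diagonal with respect to the old layers, and its nonzero eigenvalues have modulus at least $1/(16L)$;*

(ii) *$Z_{j+1}[A]=\frac18L^j\,EZ_j[B]E^T$ for all $j\ge0$.*

**Proof.** Write a symmetric block tridiagonal matrix as $M=M^\circ+M^++(M^+)^T$, where $M^\circ$ is its block diagonal and $M^+$ its block superdiagonal. Set

$$\widehat M=M^\circ\otimes I_L+\frac{M^+\otimes e_Le_1^T+(M^+)^T\otimes e_1e_L^T}{u_1u_L}.$$

Since $\|M^\circ\|,\|M^+\|\le\|M\|$, we have

$$\|\widehat M\|\le4\|M\|,\qquad (I\otimes u)^T\widehat M(I\otimes u)=M. \tag{3.1}$$

With $D=I_m\otimes D_L$, define

$$A(t)=\frac18\begin{pmatrix}t\widehat B_0&D^T&tI&-\frac t2\widehat B_1\\ D&0&0&0\\ tI&0&0&L^{-1}I\\ -\frac t2\widehat B_1&0&L^{-1}I&0\end{pmatrix}.$$

In each of the four blocks, assign the coordinate $(x,i)$ to layer $(p-1)L+i$, where $p$ is the old layer of $x$. The two coefficients of $A$ are then block tridiagonal. Their norms are at most $2/8$ and $(4+\sqrt5)/8$, so $A$ is local.

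Lemma 3.1 gives (i). It also shows that $\ker A(0)$ is the range of the isometry $Ey=(y\otimes u,0,0,0)$.

To find the Schur complement, take

$$x_1=y\otimes u,\qquad x_3=\tfrac12Lt\widehat B_1x_1,\qquad x_4=-Ltx_1 .$$

For every $x_2$, the last three blocks of $A(t)(x_1,x_2,x_3,x_4)$ vanish. The first block is

$$\tfrac18\big[t(\widehat B_0+Lt\widehat B_1)x_1+D^Tx_2\big].$$

The range of $D^T$ is $(\mathbb R^m\otimes u)^\perp$, so we can choose $x_2$ to cancel the component in that subspace. By (3.1), what remains is $\frac t8(B(Lt)y)\otimes u$. Thus the Schur complement is exactly $\frac t8B(Lt)$, and Lemma 2.1 gives (ii). □

The next lemma reduces arbitrary algorithms to products of the input matrices. For one matrix the idea is due to Chewi et al. [4]; see also [3, Lemma 6.1]. A *word* is a product of factors $X$ and $H$, possibly empty.

**Lemma 3.3** *Fix $X,H\in\mathcal S^n$ and a unit vector $b$, and let $U$ be a Haar distributed orthogonal matrix. Suppose an algorithm, given $Ub$, makes at most $N$ queries to $U(X+tH)U^T$ and returns $y$. Then one can realize independent standard Gaussian vectors $\xi_1,\dots,\xi_{N+1}$ so that $U^Ty$ lies in the span of the vectors $\mathsf wb$ and $\mathsf w\xi_i$, where $\mathsf w$ ranges over words of length at most $N$.*

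**Proof.** Fix the random bits of the algorithm. We reveal $U$ on a growing subspace $\mathcal K$, starting with $\mathbb Rb$. Conditionally on the past, $U$ restricts to a Haar distributed isometry from $\mathcal K^\perp$ to $(U\mathcal K)^\perp$. This property persists when we reveal $Ux$ or $U^Tv$ for a vector determined by the past.

Let $v$ be the $i$-th query. If $v\notin U\mathcal K$, the component of $U^Tv$ in $\mathcal K^\perp$ has a uniformly distributed direction. Generate this direction by projecting a fresh Gaussian vector $\xi_i$ onto $\mathcal K^\perp$, and add it to $\mathcal K$. Now $x=U^Tv$ lies in $\mathcal K$. Add $Xx$ and $Hx$ to $\mathcal K$ and reveal their images under $U$, which are the answers.

After $i$ queries, $\mathcal K$ lies in the span of words of length at most $i$ applied to $b,\xi_1,\dots,\xi_i$. Finally, treat $y$ as one more query that receives no answer. □

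**Theorem 3.1** *Let $k\ge1$. Let $f$ be continuous and $C^k$ on each closed half-line, with $\gamma=|f'(0+)-f'(0-)|>0$. Let $0<\delta\le2^{-9}$, $0<\varepsilon\le10^{-5}$ and $n\ge\Gamma^3$. Suppose a randomized algorithm makes at most $N$ queries and, for every $\delta$-separated line in $\mathcal S^n$ and every unit vector $b$, returns $y$ with*

$$\|y-F_kb\|\le\gamma\varepsilon$$

*with probability at least $1/2$. Then*

$$N>\frac{(256\,\delta)^{1-2^k}}{200\,\varepsilon}.$$

**Proof.** *Step 1: the scales.* Starting from $m_0=G_0=1$, define

$$L_j=\Big\lfloor\frac{m_j}{16\delta}\Big\rfloor,\qquad G_{j+1}=G_jL_j,\qquad m_{j+1}=\frac{m_jG_j}8 .$$

Put $\mu_j=8m_j$. Then $\mu_1=1$ and $\mu_{j+2}=\mu_{j+1}^2L_j/(8m_j)$.

Whenever $m_j\ge1/8$, we have $L_j\ge2$ and $1/(32\delta)\le L_j/m_j\le1/(16\delta)$. Induction shows that $m_j\ge1/8$ for all $j$, and that

$$(256\delta)^{1-2^j}\le\mu_{j+1}=m_jG_j\le(128\delta)^{1-2^j}. \tag{3.2}$$

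In particular, $m_k\ge2^{k-4}$, so $m_k/\varepsilon\ge6250\cdot2^k$. The integer $\ell=\lfloor m_k/(150\varepsilon)\rfloor$ therefore satisfies

$$\ell-1>2^k,\qquad \ell-2\ge m_k/(200\varepsilon). \tag{3.3}$$

*Step 2: the innermost matrix.* Let

$$J=\begin{pmatrix}0&D_\ell^T\\D_\ell&0\end{pmatrix},\qquad\sigma=\frac1{2\ell},$$

and assign the $i$-th coordinate of each block to layer $i$. By Lemma 3.1,

$$|J+\sigma I|+|J-\sigma I|-2|J|=2\sigma\,(u,0)(u,0)^T .$$

The $(1,\ell)$ entry of the right side is at least $2\sigma/3$. Hence one of the three absolute values on the left has a $(1,\ell)$ entry of modulus at least $\sigma/6$. Dividing the corresponding matrix by $3$ gives a block tridiagonal $V$ with

$$\|V\|\le1,\qquad \big|e_\ell^T|V|e_1\big|\ge\frac1{36\ell}. \tag{3.4}$$

*Step 3: the line.* Let $B^{(k)}(t)\equiv V$. For $j=k-1,\dots,0$, obtain $B^{(j)}$ from $B^{(j+1)}$ by Lemma 3.2 with $L=L_j$. Write $Y(t)=B^{(0)}(t)=X+tH$, and let $n_0$ be the order of these matrices.

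There are $\ell G_k$ layers. They form $\ell$ consecutive *groups* of $G_k$ layers, one group for each layer of $V$. Since $m_j=8^{-j}\prod_{i<j}L_i^{j-1-i}$, Lemma 3.2(ii) gives

$$Z_j=m_j\,E_jB^{(j)}(0)E_j^T,\qquad0\le j\le k,$$

where the isometries $E_j$ preserve the groups.

For $j<k$, the matrix $Z_j$ is thus block diagonal with respect to the groups. Its nonzero eigenvalues have modulus at least $m_j/(16L_j)\ge\delta$. Hence $Y$ is $\delta$-separated.

*Step 4: a large entry between distant groups.* Say that a matrix has *width* at most $r$ if it has no nonzero entry between groups whose indices differ by more than $r$. We claim that $T_{j,i}$ has width at most $2^ji$ for $j<k$.

This is clear for $j=0$, and Step 3 proves it for $i=0$. Suppose it holds for $j$. The resolvent of $Z_j$ has width zero, so (2.2) shows that $[t^i]\varphi(T_j(t))$ has width at most $2^ji$. By (2.1), $T_{j+1,i}$ has width at most $2^j(i+1)\le2^{j+1}i$ for $i\ge1$. This proves the claim.

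By Proposition 2.1, the matrix $F_k-f_1(Z_k)$ has width at most $\max_{j<k}2^j(k-j)\le2^k$.

Let $b_0=E_ke_1$ and $c_0=E_ke_\ell$. These unit vectors lie in the first and last groups. The function $f_1$ is a linear function plus $\pm\frac\gamma2|x|$, and $V_{\ell1}=0$. So (3.3) and (3.4) give

$$|c_0^TF_kb_0|=\frac\gamma2m_k\big|e_\ell^T|V|e_1\big|\ge\frac{\gamma m_k}{72\ell}>2\gamma\varepsilon . \tag{3.5}$$

On the other hand, $X$ and $H$ are block tridiagonal with respect to the layers. Therefore

$$c_0^T\mathsf wb_0=0\quad\text{for every word }\mathsf w\text{ of length at most }(\ell-2)G_k. \tag{3.6}$$

*Step 5: arbitrary algorithms.* Suppose $N\le(\ell-2)G_k$. By (3.2),

$$N+1\le n_0\le2\cdot4^k\ell G_k\le\Gamma/75 .$$

Hence $d=\lfloor n/n_0\rfloor\ge4n_0^2$. Take the line $Y(t)\otimes I_d$ and the vector $b=b_0\otimes e_1$, pad them with zeros to dimension $n$, and rotate them by a Haar matrix $U$. The resulting line is $\delta$-separated. Apply Lemma 3.3.

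View the unpadded part of each $\xi_i$ as an $n_0\times d$ matrix, and let $\mathcal V\subset\mathbb R^d$ be the span of all their rows. This subspace has a rotation invariant law and dimension at most $(N+1)n_0\le d/4$.

Let $e'$ be the projection of $e_1$ onto $\mathcal V^\perp$. Then $\mathbb E(1-\|e'\|^2)\le1/4$. By Markov's inequality, $\|e'\|\ge1/2$ with probability at least $2/3$.

The vector $z=c_0\otimes e'$ is orthogonal to every $\mathsf w\xi_i$, because words act only on the first tensor factor. By (3.6), it is also orthogonal to $\mathsf wb$ for words of length at most $N$. Thus $z\perp U^Ty$.

The inner product of $z$ with the unrotated exact answer is $(c_0^TF_kb_0)\|e'\|^2$. So the error is at least $|c_0^TF_kb_0|\,\|e'\|$. By (3.5), it exceeds $\gamma\varepsilon$ with probability at least $2/3$, contrary to the hypothesis.

We conclude that $N>(\ell-2)G_k\ge m_kG_k/(200\varepsilon)$, and (3.2) gives the stated bound. □

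**Remark 3.1** The doubly exponential growth is not caused only by asking for a small absolute error in a large answer. The proof uses $\varepsilon\le10^{-5}$ only through $m_k/\varepsilon\ge6250\cdot2^k$. It therefore also applies to $\varepsilon=m_k/(6250\cdot2^k)$, a tolerance proportional to the scale $m_k$ of $Z_k$. Even then, in sufficiently high dimension, more than $G_k\ge(256\delta)^{-2^{k-1}}$ queries are needed.

**Remark 3.2** Long paths are the standard source of lower bounds in [14, 17]. Chains with heavy endpoints, as in Lemma 3.1, occur in Hamiltonian complexity [1]. The auxiliary blocks in Lemma 3.2 are in the spirit of perturbation gadgets [9]. The recursion behind (3.2) resembles the repeated squaring in Khachiyan's example of a semidefinite program with huge solutions; see [11].

## 4 Application to the projection onto the SDP cone

We now show that Theorem 3.1 is sharp for $\Pi$. Throughout this section, implied constants depend only on $k$.

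Evaluating (2.3) by nested inner iterations would lose a logarithm at every level. We avoid this by letting the inner iterations keep their state between calls. Related savings are obtained by primal-dual iterations in [13] and by transducers in quantum algorithms [2].

A **filter** is a procedure that reads $v_0,v_1,\ldots\in\mathbb C^n$ one at a time and, after reading $v_i$, returns $\sum_{l\le i}a_lv_{i-l}$. The matrices $a_l$ may depend on the arc and need not be known. Its *symbol* is $a(z)=\sum_la_lz^l$, and its *cost* bounds the number of queries per step. A complex query counts as two real ones.

Filters can be added and composed, and their costs then add. The following operations do not increase the cost:

- multiplication of the symbol by a scalar polynomial;
- passing to $a(z^2)$, by running separate copies on even and odd steps;
- passing to $(I-za(z))^{-1}$, by feeding back the output with a delay of one step.

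Call a matrix $A$ **$c$-trackable** if there is a filter of cost $O(c)$ whose symbol is holomorphic with norm $O(1)$ on $|z|\le2$, and satisfies $a(1)=A$. Each $Y_i$ is $1$-trackable. Products and bounded linear combinations of $O(1)$ many $c$-trackable matrices are $c$-trackable.

For such a filter, the partial sums $s_i=\sum_{l\le i}a_l$ satisfy $\|s_i-A\|=O(2^{-i})$. Feeding it a constant input therefore computes $Av$ with error $\eta\|v\|$ in $O(c\log(2/\eta))$ queries.

**Lemma 4.1** *Suppose a filter of cost $c$ satisfies $\|s_i-A\|=O(e^{-\theta i})$, where $0<\theta\le1$. For each fixed $\tau>0$ there is a filter of cost $O(c/\theta)$ with holomorphic symbol satisfying*

$$\|a(z)-A\|\le\tau|1-z|^2,\qquad|z|\le2. \tag{4.1}$$

*In particular, every $c$-trackable matrix has such a filter of cost $O(c)$.*

**Proof.** Feed each input to the given filter $m$ times, and keep only the last output. The new symbol is

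$$\tilde a(z)=A+(1-z)\sum_{l\ge0}\big(s_{(l+1)m-1}-A\big)z^l .$$

For a suitable $m=O(1/\theta)$, it is holomorphic and within $\tau/3$ of $A$ on $|z|\le4$.

Put $a(z)=2\tilde a(z)-\tilde a(z^2)$. Then $a-A$ has a double zero at $1$ and norm at most $\tau$ on $|z|\le2$. Since $|1-z|\ge1$ on $|z|=2$, the maximum principle gives (4.1). □

**Lemma 4.2** *Let $A\in\mathcal S^n$ be $c$-trackable, with $\|A\|\le1$.*

(i) *For $0<s\le1$, the matrix $R_s=s(sI+\mathrm iA)^{-1}$ is $(c/s)$-trackable.*

(ii) *If the nonzero eigenvalues of $A$ have modulus at least $1/\kappa$, where $\kappa\ge1$, then the projector $P$ onto $\ker A$ and the matrix $\kappa^{-1}A^\dagger$ are $c\kappa$-trackable.*

(iii) *For a real unit vector $b$ and $0<\eta<1$, the vector $|A|b$ can be computed with error $\eta$ in $O(c/\eta)$ queries.*

**Proof.** (i) Take $a$ satisfying (4.1) with $\tau=1$. Put $w=1-z$, $\beta=1/36$ and $\theta=\beta s$, and define

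$$p(z)=(w+\theta)I+\mathrm i\beta(1-w^2)a(z),\qquad p_0(z)=(w+\theta)I+\mathrm i\beta A .$$

We have $p(z)=(1+\theta)I-z[I-\mathrm i\beta(2-z)a(z)]$. Hence $r(z)=\theta p(z)^{-1}$ is the symbol of a filter of cost $O(c)$, and $r(1)=R_s$.

On the disc $|z|\le\varrho=\sqrt{1+\theta}$,

$$\operatorname{Re}(w+\theta)\ge\tfrac12(|w|^2+\theta),\qquad\|p-p_0\|\le9\beta|w|^2=\tfrac14|w|^2 .$$

Thus $\|p_0^{-1}(p-p_0)\|\le1/2$. It follows that $p$ is invertible on this disc, with $\|p^{-1}v\|\le2\|p_0^{-1}v\|$ for every $v$.

The mean of $|z-z_0|^{-2}$ over the circle $|z|=\varrho$ is $1/\big||z_0|^2-\varrho^2\big|$. So the mean of $|1-z|^{-2}$ is $1/\theta$. Diagonalizing $A$ shows that the mean of $\|p_0^{-1}v\|^2$ is at most $\|v\|^2/\theta$.

The partial sums of the coefficients of $r$ satisfy

$$s_i-R_s=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{r(z)}{(1-z)z^{i+1}}\,dz .$$

The Cauchy–Schwarz inequality now gives $\|s_i-R_s\|\le2\varrho^{-i}$. Lemma 4.1 proves (i).

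(ii) Let $s=1/(4\kappa)$ and $R=R_s$. This normal matrix is the identity on $\ker A$, and $\|R-P\|\le1/4$. Hence $\pi_0(z)=w(I-zR)^{-1}$ extends holomorphically to $|z|\le2$, with $\|\pi_0\|\le6$ and $\pi_0(1)=P$.

Take a filter $r$ for $R$ satisfying (4.1) with $\tau=1/72$. Then

$$w(I-zr(z))^{-1}=\Big(I-z\pi_0(z)\frac{r(z)-R}{w}\Big)^{-1}\pi_0(z).$$

The matrix subtracted from $I$ on the right has norm at most $1/2$ on $|z|\le2$, and vanishes at $z=1$. The left side therefore tracks $P$.

Next take a filter $\tilde r$ for $R-P$ that is within $1/8$ of $R-P$ on $|z|\le2$. Then $\|z\tilde r(z)\|\le3/4$ there, so $(I-z\tilde r(z))^{-1}-I$ tracks

$$(I-R+P)^{-1}-I=-\mathrm isA^\dagger.$$

(iii) After rescaling, assume $\|A\|\le1/2$. We use

$$|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+\sigma^2}\,d\sigma .$$

Choose $J$ so that $2^{-J}$ is a sufficiently small constant multiple of $\eta$, and discard the interval $[0,2^{-J-1}]$.

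For $s=2^{-j}$, $0\le j\le J$, put $y=s^2/(s^2+x^2)$. Then

$$\frac{\sigma^2}{x^2+\sigma^2}=\frac{\sigma^2}{s^2}\,\frac{y}{1-(1-\sigma^2/s^2)y}.$$

Consequently the integral over $[s/2,s]$ equals $s\sum_{q\ge0}c_qy^q$, with $|c_q|\le(3/4)^q$.

At $x=A$, the variable $y$ is the contraction $\operatorname{Re}R_s$. We can apply this series to $b$ with error $s2^{-d}$ by using $O(d)$ products with $\operatorname{Re}R_s$, each with relative error $2^{-O(d)}$. By (i), this takes $O(cd^2/s)$ queries.

Choose $d=2(J-j)+1$. The errors sum to $O(2^{-J})$, and the total cost is

$$O\Big(c\sum_{j=0}^J2^j(J-j+1)^2\Big)=O(c2^J).$$

The remaining integral over $[1,\infty)$ is $x\arctan x$. Its power series converges geometrically for $|x|\le1/2$, so it costs $O(cJ^2)$ queries. □

**Theorem 4.1** *Let $k\ge2$ and $\delta,\varepsilon\in(0,1/2]$, and let $F=\Pi$. There is a deterministic algorithm which, for every $n$, every $\delta$-separated arc and every unit vector $b$, computes $F_kb$ with error at most $\varepsilon$ in at most $C_k\,\delta^{1-2^k}\varepsilon^{-1}$ queries. The constant $C_k$ depends only on $k$.*

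**Proof.** Since $\Pi(Y)=(Y+|Y|)/2$, it suffices to apply the right side of (2.4) to $b$. Define

$$r_0=M_0=1,\qquad r_j=\delta^{-2^{j-1}},\quad M_j=\delta r_j\quad(j\ge1),\qquad\kappa_j=M_j/\delta .$$

Then $r_{j+1}=r_j\kappa_j$ for all $j\ge0$. We claim that

$$T_{j,i}/(M_jr_j^i)\ \text{ is }r_j\text{-trackable for }0\le j\le k,\ 0\le i\le k-j. \tag{4.2}$$

This is immediate for $j=0$. Assume it for some $j<k$. By Lemma 4.2(ii), after rescaling by a constant, $S_0$ and $\delta Z_j^\dagger$ are $r_{j+1}$-trackable.

Each summand of (2.3) is therefore an $r_{j+1}$-trackable matrix multiplied by

$$\delta^{1-p}M_j^pr_j^i=\delta\kappa_j^pr_j^i\le\delta r_{j+1}^i=M_{j+1}r_{j+1}^{i-1}.$$

Here we used $p\le i$. There are $O(1)$ summands, so (4.2) follows by induction.

In particular, $Z_k/M_k$ is $r_k$-trackable. By Lemma 4.2(iii), we can compute $|Z_k|b$ with error $\varepsilon/2$ in

$$O(r_kM_k/\varepsilon)=O(\Gamma)$$

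queries.

It remains to treat the term $[t^{k-j}]g(T_j(t))b$ for each $j<k$. Put $\Lambda=\log(1/(\delta\varepsilon))$. We may replace $T_j(t)$ by $B(t)=\sum_{i\le k-j}t^iT_{j,i}$.

By (4.2), $\|B(t)-Z_j\|\le\delta/8$ on a complex disc whose radius is a small constant times $1/r_{j+1}$. Use Cauchy's formula on contours at distance $\delta/4$ from the two intervals $\{\delta\le|x|\le O(M_j)\}$. It shows that $g(B(t))$ is holomorphic on this disc, with norm $\delta^{-O(1)}$.

A forward difference of order $k-j$, with step $(\delta\varepsilon)^{O(1)}$, thus gives the required coefficient with error $\varepsilon/(2k)$. It needs $O(1)$ values $g(B(t))b$ at real points $t$ of the disc, each with error $(\delta\varepsilon)^{O(1)}$.

At such a point, $B(t)$ is symmetric and has no eigenvalue with $\delta/4<|x|<3\delta/4$. Moreover,

$$g(x)=\tfrac x2\big[\operatorname{sgn}(x-\delta/2)+\operatorname{sgn}(x+\delta/2)\big].$$

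For $\alpha,\eta\in(0,1/2)$, there is a polynomial of degree $O(\alpha^{-1}\log(1/\eta))$ that is bounded by one on $[-2,2]$ and is within $\eta$ of $\operatorname{sgn}x$ for $\alpha\le|x|\le2$ [6, Lemma 25]. Hence $g$ can be replaced by a polynomial of degree $d=O(\kappa_j\Lambda)$ that is bounded by $O(M_j)$ on an interval $|x|\le O(M_j)$ containing the spectrum.

Evaluate this polynomial by the Chebyshev recurrence. Errors propagate through Chebyshev polynomials of the second kind, which are bounded by $d+1$. Products with relative error $\eta'\ll d^{-2}$ therefore cause a final error $O(M_jd^3\eta')$. So $\eta'=(\delta\varepsilon)^{O(1)}$ suffices, and by (4.2) each product costs $O(r_j\Lambda)$ queries.

The total cost of these terms is

$$O\Big(\sum_{j<k}r_j\kappa_j\Lambda^2\Big)=O(r_k\Lambda^2).$$

For $k\ge2$ we have $\Lambda^2=O(1/(\delta\varepsilon))=O(M_k/\varepsilon)$. This cost is therefore also $O(\Gamma)$. □

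For $\Pi$ we have $\gamma=1$, so Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.1** *Fix $k\ge2$, and let $0<\delta\le2^{-9}$, $0<\varepsilon\le10^{-5}$ and $n\ge\Gamma^3$. For the projection onto the SDP cone, the worst-case number of queries needed to compute $F_kb$ with error $\varepsilon$ on $\delta$-separated arcs is*

$$\Theta\big(\delta^{1-2^k}\varepsilon^{-1}\big).$$

*This holds for both deterministic and randomized algorithms, and remains true if only lines are allowed. In particular, the second-order directional derivative of [18] has complexity $\Theta(\delta^{-3}\varepsilon^{-1})$.*

**Remark 4.1** The high cost occurs only at singular matrices. If $Y_0$ is nonsingular, only the term $j=0$ of (2.4) survives, and its products are exact. Every fixed order then costs $O(\delta^{-1}\log(1/(\delta\varepsilon)))$ queries.

Some restriction on the dimension is necessary, since $n$ queries reveal the whole arc. We have not optimized the condition $n\ge\Gamma^3$ or the constant $C_k$. The matrix $X$ in Theorem 3.1 is indefinite, so the corollary does not determine the complexity for semidefinite $X$, which is the case used in [18] to describe the second-order tangent set.
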